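# THE STATISTICAL PRICE OF 2-MONOTONICITY: NEIGHBOURHOOD MODELS IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a totally ordered space, the Kolmogorov neighbourhood of an empirical distribution is both a belief function and a confidence region of width $N^{-1/2}$. We determine what remains of this in dimension $d$. We consider $N$ independent observations on a finite grid, with $d$ fixed and a fixed confidence level above $1/2$. For every $k$ we find, up to constants, the least expected imprecision on the distribution function that a possibly randomised $k$-monotone confidence region can guarantee over all grids and distributions. Coherent lower probabilities achieve $N^{-1/2}$. In the plane, the rate is $N^{-1/2}(\log N)^{3/4}$ for every $k\ge2$. For $d\ge3$ it is $N^{-1/d}$ if $k=2$, and $(\log N/N)^{1/d}$ if $k\geq 3$, belief functions included. We also show that for $d\ge2$ the best 2-monotone outer approximation of a Kolmogorov neighbourhood of radius $\delta$ has worst-case width of order $\delta^{1/d}$. Finally, the probabilities of the lines of a finite projective plane can be learnt, uniformly in its order, by 2-monotone confidence regions but not by belief functions.

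**Keywords:** Neighbourhood models, 2-monotonicity, belief functions, Kolmogorov distance, confidence regions, minimax rates.

## 1. Introduction and quick reminders

Montes, Miranda and Destercke [15] compare neighbourhoods of a probability $P_0$ by several criteria, among them precision and order of monotonicity. They leave open which distances lead to 2-monotone or completely monotone models. When $P_0$ is estimated from a sample, their Kolmogorov model does well on both criteria: it is completely monotone, and a radius of order $N^{-1/2}$ suffices whatever the size of the space. However, it requires a total order. In this paper we measure the conflict between the two criteria on product spaces, over all possible models.

The problem involves the following elements:

- A coherent lower probability $\underline P$ on a finite space $\mathcal X$, with conjugate $\overline P$ and credal set $\mathcal M(\underline P)$. The *imprecision* of a gamble $f$ is
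$$\Delta(f)=\max\{P(f)-Q(f)\mid P,Q\in\mathcal M(\underline P)\}.$$
This is a seminorm, and $\Delta(A)=\overline P(A)-\underline P(A)=\Delta(A^c)$ for events.
- An order $k\in\{1,2,\dots,\infty\}$. We call $\underline P$ *$k$-monotone* if
$$\underline P\big(\cup_{i=1}^pA_i\big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,p\}}(-1)^{|I|+1}\underline P\big(\cap_{i\in I}A_i\big)$$
for all events and all finite $p\le k$. The value $k=1$ asks for nothing beyond coherence, and $k=\infty$ gives the belief functions.
- A *rule*, which turns $N$ independent observations from an unknown $P$ into a coherent lower probability, possibly using independent randomisation. It is $k$-monotone if all its outputs are. For a fixed $\alpha\in(0,1/2)$, it is *calibrated* if
$$\Pr\big(P\in\mathcal M(\underline P)\big)\ge1-\alpha\quad\text{for every }P.$$
- A grid $\mathcal X=\{1,\dots,L\}^d$, with orthants $O_x=\{y\mid y\le x\}$ and Kolmogorov distance $d_K(P,Q)=\max_x|P(O_x)-Q(O_x)|$. The *width* of $\underline P$ is $w=\max_x\Delta(O_x)$. Its *marginal width* $w_{\rm m}\le w$ is the largest imprecision of a *marginal event* $\{y\mid y_i\le t\}$.

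Our main result, Theorem 13, gives for every $k$ and $d$ the order as $N\to\infty$ of
$$W_k(N,d)=\sup_L\ \inf_{\substack{\text{calibrated}\\ k\text{-monotone rules}}}\ \sup_P\ \mathbb E\,w .$$
While $W_1$ is of order $N^{-1/2}$ in every dimension, 2-monotonicity costs a factor $(\log N)^{3/4}$ in the plane and slows the rate to $N^{-1/d}$ for $d\ge3$. In the latter case 3-monotonicity costs a further $(\log N)^{1/d}$, and higher orders cost nothing more.

This notion of calibration was used for belief functions by Denœux [11], and confidence bands on the real line were exploited in [3]. Multivariate constructions based on nested sets appear in [9, 22]. Bivariate p-boxes were studied in [18], and outer approximations of a given lower probability in [16, 17]. We know of no earlier determination of these rates for $d\geq2$ and $k\ge2$. The rates themselves are familiar from optimal matching [1, 14, 20, 21]. The link with that subject comes from an argument of Razborov [19] in circuit complexity and from two companions to it that we establish here.

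We shall use a few standard facts. If $\underline P$ is 2-monotone, then $\Delta$ is submodular:
$$\Delta(A\cup B)+\Delta(A\cap B)\le\Delta(A)+\Delta(B).\tag{1}$$
Hence the imprecision of $A\cup B$, $A\cap B$ or $A\triangle B$ is at most $\Delta(A)+\Delta(B)$, and $w\le d\,w_{\rm m}$. Moreover, lower and upper expectations are then Choquet integrals [10], so that
$$\Delta(f)=\sum_{t\in\mathbb Z}\Delta(\{f\ge t\})\quad\text{for integer-valued }f.\tag{2}$$
An event $A$ *splits* a set if both $A$ and $A^c$ meet it. For a belief function, $\Delta(A)$ is the total mass of the focal sets split by $A$. Logarithms are natural. Positive constants $c,C$, and the meaning of "large $N$", depend only on $d$ and $\alpha$.

Section 2 contains the lower bounds, and Sections 3 and 4 introduce three models that attain them. Section 5 compares the orders of monotonicity, and Section 6 concludes. Proofs are gathered in Appendix A.

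## 2. Limits on the precision of 2-monotone models

### 2.1. From marginal to joint imprecision

Let $H_1,\dots,H_m$ be events in any finite space. By their *atoms* we mean those of the algebra they generate. The first result is Razborov's bound on submodular complexity measures, in our notation. We reproduce its short proof to obtain the constants.

**Proposition 1.** [19] *Let $\underline P$ be 2-monotone and let $R$ be a uniformly random union of atoms. Then $\mathbb E\Delta(R)\le\sum_i\Delta(H_i)$, and $\Delta(A)\le2\sum_i\Delta(H_i)$ for every union of atoms $A$.*

**Example 1.** Let $L$ be even, let $P_0$ be uniform on the grid, and put
$$Q_\pm(\{x\})=L^{-d}\big(1\pm(-1)^{x_1+\dots+x_d}\big).$$
Then $d_K(Q_\pm,P_0)=L^{-d}$, so a Kolmogorov neighbourhood of width at most $2L^{-d}$ contains both measures. Their supports are disjoint. By Proposition 1, a 2-monotone model containing both satisfies $1\le2d(L-1)\,w_{\rm m}$. ♦

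One more order of monotonicity forces the lower probabilities of the atoms to account for nearly all the mass.

**Proposition 2.** *If $\underline P$ is 3-monotone, then*
$$1-\sum_{B\text{ atom}}\underline P(B)\le2\sum_i\Delta(H_i).$$

In the plane we need finer information. A *staircase* is a set $\{x\mid x_2\le\varphi(x_1)\}$, where $\varphi:\{1,\dots,L\}\to\{0,\dots,L\}$ is non-increasing. Let $\tau_u$ shift the second coordinate by $u$ modulo $L$. On average over these shifts, the number of steps does not matter.

**Proposition 3.** *If $\underline P$ is 2-monotone on $\{1,\dots,L\}^2$, then every staircase $S$ satisfies*
$$\frac1L\sum_{u=0}^{L-1}\Delta(\tau_uS)\le3\,w_{\rm m}.$$

### 2.2. Consequences for calibrated rules

A calibrated model must leave room for sampling noise that it has not seen.

**Proposition 4.** *Consider a calibrated rule and a probability $U$ on $\mathcal X$. One can jointly construct a random probability $P$, the output $\underline P$ of the rule on a sample from $P$, and the empirical measures $\hat U,\hat U'$ of two independent samples of size $N$ from $U$, so that $(\hat U,\hat U')$ is independent of $\underline P$ and, with probability at least $1-2\alpha$,*
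$$\hat U(A)-\hat U'(A)\le2\Delta(A)\quad\forall A\subseteq\mathcal X.\tag{3}$$

A lower bound on the expected imprecision under a random $P$ also holds for the worst fixed $P$. This leads to a result that does not depend on the grid structure.

**Theorem 5.** *Let $H_1,\dots,H_m$ be events with $a$ atoms in a finite space, and consider a calibrated rule. Assume that either*

*(a) the rule is 2-monotone and $a\ge2N$; or*

*(b) the rule is 3-monotone and $a\ge9N/\log N$.*

*Then, for $N\ge N_0(\alpha)$,*
$$\sup_P\ \mathbb E\sum_{i=1}^m\Delta(H_i)\ge\frac{1-2\alpha}{32}.$$

The $d(L-1)$ non-trivial marginal events have $L^d$ atoms. Taking the least admissible $L$, we obtain
$$\sup_P\mathbb E\,w_{\rm m}\ge cN^{-1/d}\ \text{ if }k=2,\qquad \sup_P\mathbb E\,w_{\rm m}\ge c\Big(\frac{\log N}N\Big)^{1/d}\ \text{ if }k\ge3.\tag{4}$$

For $d=2$ this can be improved by means of Shor's lower bound for up-right matching [20] (see also [14]). By Hall's theorem it takes the following form. If $\hat U,\hat U'$ are the empirical measures of two independent uniform samples of size $N$ in the unit square, then for large $N$
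$$\mathbb E\max_S\big(\hat U(S)-\hat U'(S)\big)\ge cN^{-1/2}(\log N)^{3/4},\tag{5}$$
where $S$ ranges over the sets that are closed downwards in the coordinatewise order.

**Theorem 6.** *For large $N$ and $L=4N^3$, every calibrated 2-monotone rule on $\{1,\dots,L\}^2$ satisfies*
$$\sup_P\mathbb E\,w_{\rm m}\ge cN^{-1/2}(\log N)^{3/4}.$$

## 3. Models based on a median tree

To remove ties, identify each grid point $x$ with the cube $\prod_i(x_i-1,x_i]$, and move each observation to a uniformly random point of its cube. Events become unions of cubes in $\Omega=(0,L]^d$, and each probability on $\mathcal X$ extends to one with a density on $\Omega$. Masses placed on finitely many non-empty subsets of $\Omega$ define a belief function on $\mathcal X$, whose value at $A$ is the mass of the subsets contained in $A$.

**Definition 1.** A *tree* is obtained by cutting $\Omega$ recursively into two half-open boxes, called *cells*. At depth $j$ the cuts are perpendicular to coordinate $1+(j\bmod d)$. Let $n=2^J$ satisfy $N/4<n\le N/2$. The *median tree* has depth $J$ and uses the first $n-1$ observations: each cell is cut at the median of the observations inside it, and the median observation is discarded.

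This is a k-d tree [5] whose leaves are statistically equivalent blocks in the sense of [23]. Parts (a) and (b) below are classical.

**Proposition 7.** *(a) In any tree, a marginal event splits at most $2\cdot2^{j(1-1/d)}$ cells of depth $j$.*

*(b) In the median tree, the family $(P(b))_b$ is distributed as $(\Gamma_b/\Gamma_\Omega)_b$, where the leaves carry independent standard exponential variables and $\Gamma_b$ is their sum over the leaves in the cell $b$.*

*(c) In the median tree, for $h\le J$, with probability at least $1-8n\exp(-n2^{-h}/144)$ we have*
$$|2^jP(b)-1|\le\tfrac12\,2^{(j-h)/2}\quad\text{for every cell }b\text{ of depth }j\le h.\tag{6}$$

### 3.1. The hierarchical total variation model

**Definition 2.** In the median tree, let $j(b)$ be the depth of $b$, and put
$$\gamma(A)=\sum_{b\text{ split by }A}2^{-j(b)/2},\qquad d_T(Q,Q')=\max_{\emptyset\ne A\subsetneq\mathcal X}\frac{|Q(A)-Q'(A)|}{\gamma(A)}.$$
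Let $P_0$ spread mass $1/n$ uniformly over each leaf. The *hierarchical total variation model* is the lower envelope of $B^\delta_{d_T}(P_0)=\{Q\mid d_T(Q,P_0)\le\delta\}$.

If only the root is kept in the sum, $d_T$ is the total variation distance.

**Theorem 8.** *This model is 2-monotone. There is a constant $\lambda=\lambda(\alpha)$ such that, for large $N$, the radius $\delta=\lambda/\sqrt n$ makes it calibrated on every grid. If $d\ge3$, its width is then at most $CN^{-1/d}$.*

### 3.2. The hierarchical linear vacuous model

**Definition 3.** Consider a tree of depth at least $h$ and numbers $0=\eta_0\le\eta_1\le\dots\le\eta_{h+1}=1$. The *hierarchical linear vacuous model* is the belief function that gives mass $2^{-j}(\eta_{j+1}-\eta_j)$ to each cell of depth $j\le h$.

**Proposition 9.** *The credal set of this model contains every $Q$ such that $Q(b)\ge2^{-j}(1-\eta_j)$ for all cells $b$ of depth $j\le h$. Moreover,*
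$$w_{\rm m}\le2\sum_{j=0}^h\eta_{j+1}2^{-j/d}.$$

**Theorem 10.** *For $d\ge3$ and large $N$, every grid admits a calibrated rule whose outputs are hierarchical linear vacuous models of width at most $C(\log N/N)^{1/d}$.*

## 4. Model based on planar matchings

For $d=2$ all the levels of the tree contribute equally to the preceding estimates, which then miss the exponent $3/4$. We use instead the theorem of Leighton and Shor [14], as extended by García Trillos and Slepčev [12, Thm. 2.5 of the arXiv version]. There is an absolute constant $K$ such that, if $\nu$ has a density with values in $[1/2,2]$ on the unit square and $\hat\nu$ is the empirical measure of $n$ draws from it, then
$$d_\infty(\nu,\hat\nu)\le Kn^{-1/2}(\log n)^{3/4}\tag{7}$$
with probability at least $1-K\exp(-(\log n)^{3/2}/K)$. Here $d_\infty$ is the least $r$ such that some coupling moves no mass further than $r$.

Our distribution $P$ obeys no such density bounds. We therefore rearrange cells of nearly equal probability in a square array, in such a way that marginal events keep a short boundary. Let $M=q^2$. A *layout* is a bijection $\sigma:\{1,\dots,q\}^2\to\{1,\dots,M\}$. For an integer $\rho\ge1$, the *window* $V(u)$ consists of the positions $v$ of the array with $\|v-u\|_\infty\le\rho$.

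**Proposition 11.** *For any $z_1,\dots,z_M\in\mathbb R^2$ there is a distribution $\pi$ on at most $2M$ layouts with the following property. For every half-plane $H=\{y\mid y_i\le t\}$, the $\pi$-expected number of positions $u$ such that $H$ splits $\{z_{\sigma(v)}\mid v\in V(u)\}$ is at most $64\rho q$.*

**Definition 4.** Let $h$ be the largest even integer with $2^h\le n/(\log n)^{3/2}$. Put $M=q^2=2^h$ and $\rho=\lceil K\rceil+1$. Let $b_1,\dots,b_M$ be the cells of depth $h$ in the median tree, and let $\pi$ be given by Proposition 11 for their centres. Let $\hat P$ be the empirical measure of $n$ observations not used in the tree. For each layout $\sigma$, the belief function $\underline P_\sigma$ gives mass $\hat P(b_{\sigma(u)})$ to $\bigcup_{v\in V(u)}b_{\sigma(v)}$, for every $u$. The *matching model* is the belief function $\sum_\sigma\pi(\sigma)\underline P_\sigma$.

**Theorem 12.** *For $d=2$ and large $N$, the matching model is calibrated on every grid, and $\mathbb E\,w\le CN^{-1/2}(\log N)^{3/4}$ for every $P$.*

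## 5. Comparative analysis of the orders of monotonicity

### 5.1. Amount of imprecision

The preceding bounds match in every case.

**Theorem 13.** *Fix $d\geq1$ and $\alpha\in(0,1/2)$. For large $N$, the quantity $W_k(N,d)$ lies between two positive multiples, depending only on $d$ and $\alpha$, of the rate in Table 1. The same holds if $w$ is replaced by $w_{\rm m}$.*

| | Coherent ($k=1$) | $k=2$ | $3\le k\le\infty$ |
|---|---|---|---|
| $d=1$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $d=2$ | $N^{-1/2}$ | $N^{-1/2}(\log N)^{3/4}$ | $N^{-1/2}(\log N)^{3/4}$ |
| $d\ge3$ | $N^{-1/2}$ | $N^{-1/d}$ | $(\log N/N)^{1/d}$ |

TABLE 1. Minimax width of calibrated $k$-monotone rules.

The loss is thus already visible on the one-dimensional marginals, although each of them separately admits a belief function of width $O(N^{-1/2})$.

### 5.2. Outer approximating the Kolmogorov model

A similar loss occurs without any sampling. A Kolmogorov neighbourhood of radius $\delta$ has width at most $2\delta$, and Example 1 turns out to be the worst case for its outer approximations.

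**Theorem 14.** *Let $d\ge2$ and $\delta\in(0,1]$. On every grid, every ball $B^\delta_{d_K}(P_0)$ is contained in the credal set of a belief function of width at most $C\delta^{1/d}$. Conversely, for the uniform $P_0$ on a suitable grid, every 2-monotone model whose credal set contains this ball has $w_{\rm m}\ge\delta^{1/d}/(4d)$.*

### 5.3. Other families of events

On orthants, belief functions are within a logarithmic factor of the best 2-monotone models. This is not so for other families. Recall that a projective plane of order $q$ has $q^2+q+1$ points and as many lines. Each point lies on $q+1$ lines, two points lie on exactly one line, and two lines meet in exactly one point. These planes are known to admit no good partitions [2], which suggests that they are hard to describe by focal sets.

**Theorem 15.** *Let $\mathcal X$ be the point set of a projective plane of order $q$, and let $w_{\rm lines}$ be the largest imprecision of a line.*

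*(a) There is a calibrated 2-monotone rule with $w_{\rm lines}\le CN^{-1/6}$, where $C$ depends only on $\alpha$.*

*(b) If $q\ge N\ge N_0(\alpha)$, every calibrated rule whose outputs are belief functions satisfies $\sup_P\mathbb E\,w_{\rm lines}\ge(1-2\alpha)/8$.*

The construction in (a) is in the spirit of the matroids of Balcan and Harvey [4]. It uses a concave quadratic to absorb failures of submodularity, a device found in [8].

## 6. Final synthesis and conclusions

For models estimated from multivariate data, precision and 2-monotonicity cannot be chosen independently. Our lower bounds cover all calibrated rules, so no choice of distance, centre or radius avoids them. In the plane the cost is mild, and complete monotonicity adds at most a constant factor. For $d\ge3$, a width $\varepsilon$ requires of the order of $\varepsilon^{-d}$ observations in the worst case, against $\varepsilon^{-2}$ for the Kolmogorov neighbourhood. If 2-monotonicity is needed, the hierarchical total variation model has the optimal rate. If a belief function is needed, so does the hierarchical linear vacuous model.

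These are worst-case statements, and better rates may hold on small grids or under structural assumptions on $P$. We have not optimised the dependence of the constants on $d$, nor the exponent in Theorem 15(a). We also leave open whether a bound on the Vapnik–Chervonenkis dimension of a family of events always allows calibrated 2-monotone rules whose imprecision on that family tends uniformly to zero.

## Appendix A. Proofs

**Proof of Proposition 1.** Generate $R$ by tossing a fair coin for each of the $2^m$ intersections of the $H_i$ or their complements, empty or not. We use induction on $m$, the case $m=0$ being trivial. With $H=H_m$,
$$R=(R_0\cap H^c)\cup(R_1\cap H)=(R_0\cup H)\cap(R_1\cup H^c),$$
where $R_0,R_1$ are both distributed as the random set $R'$ associated with $H_1,\dots,H_{m-1}$. Apply subadditivity to both expressions, take expectations and use (1):
$$2\mathbb E\Delta(R)\le\mathbb E\big[\Delta(R'\cap H)+\Delta(R'\cup H)+\Delta(R'\cap H^c)+\Delta(R'\cup H^c)\big]\le2\mathbb E\Delta(R')+2\Delta(H).$$
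This proves the first claim. For the second, $A=R\triangle(R\triangle A)$, and $R\triangle A$ is distributed as $R$. □

**Proof of Proposition 2.** Let $R_t$ contain each atom independently with probability $t$, and put $f(t)=\mathbb E\underline P(R_t)$. This polynomial satisfies $f(0)=0$, $f(1)=1$ and $f'(0)=s:=\sum_{B\text{ atom}}\underline P(B)$.

Its third derivative is a sum of expectations of third differences
$$\sum_{I\subseteq\{1,2,3\}}(-1)^{3-|I|}\underline P\Big(A\cup\bigcup_{i\in I}B_i\Big),$$
where $B_1,B_2,B_3$ are distinct atoms disjoint from $A$. These are non-negative, by 3-monotonicity applied to the three sets $A\cup B_i\cup B_j$ with $i<j$. Hence
$$\frac{f(t)-st}{t^2}=\int_0^1(1-v)f''(tv)\,dv$$
is non-decreasing on $(0,1]$, and $f(1/2)\le s/2+(1-s)/4$. It follows that
$$\mathbb E\Delta(R_{1/2})=1-2f(1/2)\ge(1-s)/2,$$
and Proposition 1 concludes the proof. □

**Proof of Proposition 3.** Let $f(x)=\varphi(x_1)-x_2$. Looking at each column, we see that
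$$I_{\tau_uS}=I_{\{f\ge-u\}}+I_{\{f\ge L-u\}}-I_{\{x_2\le u\}}.$$
As $u$ runs from $0$ to $L-1$, the $2L$ levels of $f$ appearing here are distinct. By (2) and the seminorm property,
$$\sum_u\Delta(\tau_uS)\le\Delta(f)+Lw_{\rm m}\le\Delta(\varphi(x_1))+\Delta(x_2)+Lw_{\rm m}.$$
Each of the gambles $\varphi(x_1)$ and $x_2$ has at most $L$ non-trivial levels, and its level sets are marginal events or their complements. By (2), each has imprecision at most $Lw_{\rm m}$. □

**Proof of Proposition 4.** Draw $y_1,\dots,y_{2N}$ independently from $U$, and let $P$ be their empirical measure. Take as observations $y_{I_1},\dots,y_{I_N}$, with independent uniform indices. Let $S$ consist of the first $N$ indices that were not drawn. Replace $y_i$, for $i\in S$, by fresh draws $y_i'$ from $U$, and call the resulting empirical measure $P'$.

The joint law of $P'$ and the observations equals that of $P$ and the observations. So $P$ and $P'$ both belong to $\mathcal M(\underline P)$ with probability at least $1-2\alpha$. Given the indices and the observations, $(y_i)_{i\in S}$ and $(y_i')_{i\in S}$ are independent samples from $U$. Their empirical measures are therefore independent of $\underline P$, and they satisfy $\hat U-\hat U'=2(P-P')$. □

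**Proof of Theorem 5.** (a) Apply Proposition 4 with a $U$ that gives mass $1/a$ to each atom. Let $A$ be the union of the atoms charged by $\hat U$, so that $\hat U(A)=1$ and $U(A)\le1/2$. By Chebyshev's inequality, $\Pr(\hat U'(A)>3/4)\le4/N$. Hence, with probability at least $1-2\alpha-4/N$, we have $\Delta(A)\ge1/8$. Proposition 1 then gives $\sum_i\Delta(H_i)\ge1/16$.

(b) Let $r=\lceil4N/\log N\rceil$, and choose $r$ disjoint pairs of atoms, with one fixed point in each atom. A random $P$ gives masses $1/(4r)$ and $3/(4r)$ to the two points of each pair, in an order decided by independent fair coins.

Condition on the observations and on the randomisation of the rule, which fixes $\underline P$. The coins remain independent. If pair $j$ was observed $N_j$ times, each outcome of its coin has conditional probability at least $3^{-N_j}/2$. At least $r/2$ pairs have $N_j\le2N/r\le(\log N)/2$, and for these the bound is at least $N^{-0.6}/2$.

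Call a pair *committed* if one of its atoms has lower probability above $1/(4r)$. For such a pair, at least one outcome of the coin is incompatible with $P\in\mathcal M(\underline P)$. If at least $3r/4$ pairs are committed, the conditional probability that $P\in\mathcal M(\underline P)$ is therefore at most
$$(1-N^{-0.6}/2)^{r/4}=o(1).$$
By calibration, with probability at least $1-\alpha-o(1)$ we have both that $P\in\mathcal M(\underline P)$ and that more than $r/4$ pairs are not committed. In that case
$$1-\sum_{B\text{ atom}}\underline P(B)=\sum_{B\text{ atom}}\big(P(B)-\underline P(B)\big)\ge\frac r4\cdot\frac1{2r}=\frac18,$$
and Proposition 2 gives $\sum_i\Delta(H_i)\ge1/16$. In both (a) and (b), taking expectations completes the proof. □

**Proof of Theorem 6.** Apply Proposition 4 with $U$ uniform, and let $G$ be the event (3). Let $u$ be uniform on $\{0,\dots,L-1\}$ and independent of everything else. Define
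$$Z(A)=\hat U(\tau_uA)-\hat U'(\tau_uA).$$
Since $U$ is shift invariant, $Z$ is distributed as $\hat U-\hat U'$, and $Z$, $u$, $\underline P$ are mutually independent. Choose, as a function of $Z$, a staircase $S$ maximising $Z$, and put $D=Z(S)\ge0$. On $G$ we have $D\le2\Delta(\tau_uS)$. Averaging over $u$ with Proposition 3,
$$6\,\mathbb E\,w_{\rm m}\ge\mathbb E[D\,I_G]\ge(1-2\alpha)\,\mathbb ED-\sqrt{\operatorname{Var}D}.$$
Changing one of the $2N$ points changes $D$ by at most $1/N$. So $\operatorname{Var}D\le1/N$, by the Efron–Stein inequality [6].

To bound $\mathbb ED$, generate the grid points by discretising uniform points of the unit square. With probability at least $1-4N^2/L=1-1/N$, no two share a row or a column. The staircases then cut out the same subsets of these points as the sets in (5). Hence $\mathbb ED\ge cN^{-1/2}(\log N)^{3/4}-1/N$, and the result follows. □

**Proof of Proposition 7.** (a) Only the children of a split cell can be split. If the cut is perpendicular to coordinate $i$, then $\{y_i\le t\}$ splits at most one child. This happens at no fewer than $\lfloor j/d\rfloor$ of the first $j$ levels, so at most $2^{j-\lfloor j/d\rfloor}$ cells of depth $j$ are split.

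(b) Given the cuts that define the cells of depth $j<J$, the $2^{J-j}-1$ observations in each such cell $b$ form a sample from $P(\cdot|b)$, independently across cells. The fraction of $P(b)$ in the first child $b'$ is thus a median of uniform variables, with law $\mathrm{Beta}(2^{J-j-1},2^{J-j-1})$. It follows that all these fractions are independent. The ratios $\Gamma_{b'}/\Gamma_b$ are also independent, and have the same laws.

(c) The mean of $B$ standard exponential variables differs from $1$ by more than $t\le1$ with probability at most $2e^{-Bt^2/4}$. For a cell of depth $j$, take $B=n2^{-j}$ and $t=2^{(j-h)/2}/6$. Except with probability $4\exp(-n2^{-h}/144)$, both $\Gamma_b/B$ and $\Gamma_\Omega/n$ are within $t$ of $1$. Their quotient $2^jP(b)$ is then within $3t$ of $1$. There are fewer than $2n$ cells. □

**Proof of Theorem 8.** *Monotonicity and width.* The indicator that $A$ splits $b$ equals $I_{\{A\cap b\ne\emptyset\}}-I_{\{b\subseteq A\}}$, which is submodular in $A$. So $v=P_0-\delta\gamma$ is supermodular. Define $\underline P(A)=\max_{B\subseteq A}v(B)$. This function is monotone, with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. Taking the union and intersection of two maximisers shows that it is 2-monotone, and hence coherent.

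Since $\gamma(A)=\gamma(A^c)$, its credal set $\{Q\mid Q\ge v\}$ is $B^\delta_{d_T}(P_0)$. In particular $\Delta\le2\delta\gamma$. For $d\ge3$, Proposition 7(a) gives
$$w\le d\,w_{\rm m}\le\frac{4d\lambda}{\sqrt n}\sum_{j=0}^J2^{j(1/2-1/d)}\le Cn^{-1/d}.$$

*Decomposition of the error.* Let $T(A)$ be the set of cells split by $A$, and put
$$Q_j(A)=\sum_{j(b)=j}P(b)P_0(A|b).$$
Then $Q_0=P_0$, and $|P(A)-Q_J(A)|$ is at most the probability under $P$ of the leaves in $T(A)$. Writing $b',b''$ for the children of $b$,
$$Q_{j+1}(A)-Q_j(A)=\frac12\sum_{j(b)=j}\big(P(b')-P(b'')\big)\big(P_0(A|b')-P_0(A|b'')\big),$$
where only the cells of $T(A)$ contribute.

Use the representation in Proposition 7(b). Put $\xi_b=\Gamma_b$ for a leaf, and $\xi_b=|\Gamma_{b'}-\Gamma_{b''}|/\sqrt B$ for a cell containing $B\ge2$ leaves. We obtain
$$|P(A)-P_0(A)|\le\frac{\sqrt n}{\Gamma_\Omega}\sum_{b\in T(A)}2^{-j(b)/2}\xi_b.\tag{8}$$

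*Calibration.* At a given depth the $\xi_b$ are independent. Moreover $\mathbb Ee^{\xi_b/2}\le3$: this expectation is $2$ for a leaf, and otherwise it is at most $2(1-\frac1{4B})^{-B/2}\le16/7$.

Call a non-empty set of cells a *subtree* if it is closed under taking ancestors. There are at most $4^s$ subtrees with $s$ cells. For each of them, the sum of $\xi_b$ over its cells of maximal depth exceeds $\kappa s$ with probability at most $3^se^{-\kappa s/2}$. Choose $\kappa=\kappa(\alpha)$ such that
$$\sum_{s\ge1}(12e^{-\kappa/2})^s\le\alpha/2.$$
With probability at least $1-\alpha/2-4/n\ge1-\alpha$, no subtree exceeds its bound and $\Gamma_\Omega\ge n/2$.

On this event, take any $A$, and let $s_j$ be the number of cells of depth $j$ in $T(A)$. If $s_j>0$, the cells of $T(A)$ of depth at most $j$ form a subtree of maximal depth $j$. Therefore
$$\sum_{b\in T(A)}2^{-j(b)/2}\xi_b\le\kappa\sum_j2^{-j/2}\sum_{i\le j}s_i\le4\kappa\sum_i2^{-i/2}s_i=4\kappa\gamma(A).$$
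By (8), $d_T(P,P_0)\le8\kappa/\sqrt n$, and we may take $\lambda=8\kappa$. □

**Proof of Proposition 9.** A cell $b$ of depth $j$ and its descendants carry total mass $2^{-j}(1-\eta_j)\le Q(b)$. The maximal cells of depth at most $h$ contained in $A$ are disjoint, and summing over them gives $\underline P(A)\le Q(A)$. By Proposition 7(a), the cells of depth $j$ split by a marginal event have total mass at most $2\eta_{j+1}2^{-j/d}$. □

**Proof of Theorem 10.** Use the median tree. Let $h$ be the largest integer with $n2^{-h}\ge300\log n$, and put $\eta_j=2^{(j-h)/2}/2$ for $1\le j\le h$. Then (6) holds with probability at least $1-8/n$, and Proposition 9 gives calibration. Since $\eta_{j+1}\le2^{(j-h)/2}$ for $j\le h$, and $1/d<1/2$, the same proposition gives
$$w\le C2^{-h/d}\le C'(\log N/N)^{1/d}.\qquad\square$$

**Proof of Proposition 11.** Keep one half-plane for each direction and each non-trivial trace on the points. There are at most $2M-2$ of them, and we may assume that there is at least one. By the minimax theorem, it suffices to find, for each distribution $\mu$ on these half-planes, one layout for which the $\mu$-expected count is at most $64\rho q$. Carathéodory's theorem then reduces the support of $\pi$ to at most $2M$ layouts.

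Define $\zeta_a\in[0,1]^2$ by letting its $i$-th coordinate be the $\mu$-mass of the half-planes of direction $i$ that do not contain $z_a$. Half-planes of one direction are nested. So the $\mu$-probability of splitting a set of points is the sum of the oscillations of the two coordinates of $\zeta$ on that set.

Choose $\sigma$ maximising $\sum_u\langle u,\zeta_{\sigma(u)}\rangle$. By duality for the assignment problem, there are numbers $c_a$ such that the maximum in
$$\psi(y)=\max_a\big(\langle y,\zeta_a\rangle-c_a\big),\qquad y\in\mathbb R^2,$$
is attained by $a=\sigma(u)$ when $y=u$. Thus $\zeta_{\sigma(u)}$ is a subgradient of the convex function $\psi$ at $u$. What follows is a discrete form of the known fact that such subgradients oscillate little on average (see for instance [7]).

Put $r=4\rho$ and
$$D_i(u)=\psi(u+re_i)+\psi(u-re_i)-2\psi(u),\qquad D=D_1+D_2.$$
The function $\chi(y)=\psi(u+y)-\psi(u)-\langle\zeta_{\sigma(u)},y\rangle$ is convex and non-negative, and $\chi(re_i)+\chi(-re_i)=D_i(u)$. Hence $0\le\chi(y)\le D(u)$ whenever $\|y\|_1\le r$.

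If $v\in V(u)$, then $\|v-u\|_1\le r/2$, and $\zeta_{\sigma(v)}-\zeta_{\sigma(u)}$ is a subgradient of $\chi$ at $v-u$. Evaluating $\chi$ at $v-u\pm re_i/2$ gives
$$\|\zeta_{\sigma(v)}-\zeta_{\sigma(u)}\|_\infty\le2D(u)/r.$$
So the points of the window $V(u)$ are split with $\mu$-probability at most $8D(u)/r$.

Finally, $D_i(u)=g_i(u)-g_i(u-re_i)$, where $g_i(y)=\psi(y+re_i)-\psi(y)\in[0,r]$. Along each of the $q$ lines of the array in direction $i$, the sum of $D_i$ telescopes to at most $r^2$. The expected count is therefore at most $(8/r)\cdot2qr^2=64\rho q$. □

**Proof of Theorem 12.** By the choice of $h$,
$$n^{-1/2}(\log n)^{3/4}\le1/q\le2n^{-1/2}(\log n)^{3/4}.$$
Each exceptional event below has probability at most $Cn\exp(-c(\log n)^{3/2})=o(1/N)$. By (6), we may assume that $MP(b_a)\in[1/2,3/2]$ for every $a$. Condition on such a tree, which also fixes $\pi$. By Chernoff's bound, we may assume as well that $\hat P(b_a)\le2/M$ for every $a$.

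*Calibration.* Fix $\sigma$ in the support of $\pi$, and divide the unit square into $q\times q$ equal squares. Send each of the $n$ new observations lying in $b_{\sigma(u)}$ to a uniformly random point of square $u$. Given the tree, the resulting points are independent, with a common density taking values in $[1/2,3/2]$.

Outside an exceptional event, (7) provides a coupling that moves mass by at most $K/q$. Aggregating it over the squares gives numbers $m(u,v)\ge0$, vanishing unless $v\in V(u)$, such that
$$\sum_vm(u,v)=\hat P(b_{\sigma(u)}),\qquad\sum_um(u,v)=P(b_{\sigma(v)}).$$
If the focal set attached to $u$ is contained in $A$ and $m(u,v)>0$, then $b_{\sigma(v)}\subseteq A$. Hence
$$\underline P_\sigma(A)\le\sum_{v:\,b_{\sigma(v)}\subseteq A}\ \sum_um(u,v)\le P(A)\quad\forall A.$$
By a union bound this holds for all the layouts in the support of $\pi$, of which there are at most $2M$. It then holds for their mixture.

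*Width.* A marginal event $H$ can split a focal set only by splitting one of its cells or the set of their centres. It splits at most $2q$ cells, each belonging to at most $(2\rho+1)^2$ windows. By Proposition 11,
$$\Delta(H)\le\frac2M\big(2q(2\rho+1)^2+64\rho q\big)\le\frac Cq.$$
We conclude using $w\le2w_{\rm m}$, and $w\le1$ on the exceptional events. □

**Proof of Theorem 13.** Let $\hat P$ be the empirical measure of the whole sample. Kiefer's inequality [13] gives $\Pr(\sqrt N\,d_K(\hat P,P)>t)\le Ce^{-t^2}$ for every $P$. So the Kolmogorov neighbourhood of $\hat P$, with a suitable radius of order $N^{-1/2}$, is calibrated and has width $O(N^{-1/2})$. For $d=1$ it is a p-box, and hence a belief function [15, Sec. 3].

Conversely, let $P_+$ and $P_-$ be supported on $(1,\dots,1)$ and $(2,\dots,2)$, giving the first point mass $1/2\pm c/\sqrt N$. For small $c$, the laws of the two samples are within $(1-2\alpha)/2$ in total variation. Under $P_+$, the output of a calibrated rule then contains both measures with probability at least $(1-2\alpha)/2$. Hence $\mathbb E\,w_{\rm m}\ge c(1-2\alpha)N^{-1/2}$.

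This settles the first row and the first column of Table 1. Since $W_k$ is non-decreasing in $k$, Theorems 6 and 12 settle the rest of the second row. Equation (4) and Theorems 8 and 10 settle the rest of the third. All the lower bounds were proved for $w_{\rm m}$, and all the upper bounds for $w$. □

**Proof of Theorem 14.** If $2^d\delta>1$, the vacuous model suffices. Otherwise let $h\geq0$ be the largest integer with $2^d\delta\le2^{-h}$, and build a tree of depth $h$ in which every cut halves the mass under $P_0$.

Distribution functions on $\Omega$ are multilinear interpolations of those on the grid. So every $Q\in B^\delta_{d_K}(P_0)$ differs from $P_0$ by at most $2^d\delta$ on each box, and $Q(b)\ge2^{-j}-2^{-h}$ at depth $j$. Apply Proposition 9 with $\eta_j=2^{j-h}$ for $1\le j\le h$. As $d\ge2$, it gives $w\le C2^{-h/d}\le C'\delta^{1/d}$.

For the converse, use Example 1 with $L$ the least even integer such that $L\ge\delta^{-1/d}$. Then $L^{-d}\le\delta$ and $L-1\le2\delta^{-1/d}$. □

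**Proof of Theorem 15.** (a) Singletons and lines form a family of Vapnik–Chervonenkis dimension at most $2$. The expected maximal deviation of the empirical measure $\hat P$ on such a family is $O(N^{-1/2})$ [6, Ch. 13]. So, for a suitable $\varepsilon=CN^{-1/6}$, the set
$$\mathcal B=\{Q\mid |Q(A)-\hat P(A)|\le\varepsilon^3\text{ for all singletons and lines }A\}$$
contains $P$ with probability at least $1-\alpha$. We may assume $\varepsilon\le1/10$, since otherwise the vacuous model suffices. We construct a 2-monotone model containing $\mathcal B$ with $w_{\rm lines}\le18\varepsilon$.

*A partition.* Let $S_0$ be the set of points of empirical mass above $\varepsilon^2$. Select lines $\ell_1,\dots,\ell_p$ one at a time, for as long as some line has empirical mass above $\varepsilon$ outside $S_0$ and the lines already selected. Then $|S_0|\le\varepsilon^{-2}$ and $p\le1/\varepsilon$. Let $S$ consist of $S_0$ and the pairwise intersection points of the $\ell_i$. Partition $\mathcal X$ into *blocks*: the singletons of $S$, the sets $\ell_i\setminus S$, and the remainder $R$.

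Let $Q\in\mathcal B$. We have $|S|\le2\varepsilon^{-2}$ and $\sum_i|\ell_i\cap S|\le|S_0|+p^2\le2\varepsilon^{-2}$. The differences $Q(B)-\hat P(B)$ add up to zero over the blocks $B$, so
$$\sum_B\big(Q(B)-\hat P(B)\big)^+\le\sum_{B\ne R}|Q(B)-\hat P(B)|\le\varepsilon^3\Big(|S|+p+\sum_i|\ell_i\cap S|\Big)\le5\varepsilon.\tag{9}$$
A line that was not selected has at most $|S_0|+p\le2\varepsilon^{-2}$ points outside $R$, and empirical mass at most $\varepsilon$ inside $R$. A selected line does not meet $R$. Hence
$$Q(\ell\cap R)\le4\varepsilon\ \text{ for every line }\ell,\qquad Q(\{x\})\le2\varepsilon^2\ \text{ for }x\notin S.\tag{10}$$

*A submodular bound on each block.* For $T\subseteq B$, put $\nu_B(T)=|T|$ if $B$ is a singleton of $S$, and $\nu_B(T)=2\varepsilon^2|T|$ if $B=\ell_i\setminus S$. For $T\subseteq R$, put $\phi(s)=6\varepsilon s-\varepsilon^2s^2$ and
$$\nu_R(T)=\min\Big\{1,\ \min_{\mathcal L}\big(\phi(|\mathcal L|)+2\varepsilon^2\,|T\setminus\textstyle\bigcup\mathcal L|\big)\Big\},$$
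where $\mathcal L$ ranges over the families of at most $1/\varepsilon$ lines. On this range $\phi(s)\ge5\varepsilon s$. By (10), $Q\le\nu_B$ on every block. Also $\nu_B(\emptyset)=0$, and $\nu_R(\ell\cap R)\le6\varepsilon$ for every line.

The monotone function $\nu_R$ is submodular. To see this, take $T,T'\subseteq R$. If $\nu_R(T)$ or $\nu_R(T')$ equals $1$, the inequality follows from monotonicity. Otherwise the minimising families $\mathcal L,\mathcal L'$ have fewer than $1/(5\varepsilon)$ lines each, so their union is admissible. Let $F,F'$ be the sets they cover. A pointwise check gives
$$|(T\cup T')\setminus(F\cup F')|+|(T\cap T')\setminus(F\cap F')|\le|T\setminus F|+|T'\setminus F'|.$$
Let $a=|\mathcal L\setminus\mathcal L'|$ and $a'=|\mathcal L'\setminus\mathcal L|$. The family $\mathcal L\cap\mathcal L'$ covers all but at most $aa'$ points of $F\cap F'$. The cost of these points is compensated by
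$$\phi(|\mathcal L|)+\phi(|\mathcal L'|)-\phi(|\mathcal L\cup\mathcal L'|)-\phi(|\mathcal L\cap\mathcal L'|)=2\varepsilon^2aa'.$$
Using $\mathcal L\cup\mathcal L'$ for $T\cup T'$ and $\mathcal L\cap\mathcal L'$ for $T\cap T'$ proves the claim.

*The model.* Put $\overline P(\emptyset)=0$ and, for $A\neq\emptyset$,
$$\overline P(A)=\min\Big\{1,\ 5\varepsilon+\sum_B\min\{\hat P(B),\nu_B(A\cap B)\}\Big\}.$$
Sums and truncations preserve the class of monotone submodular functions, so $\overline P$ belongs to it. By (9), it dominates every $Q\in\mathcal B$, and in particular $\overline P(\mathcal X)=1$. Its conjugate is thus a 2-monotone lower probability whose credal set contains $\mathcal B$. A line $\ell$ that splits $\ell_i\setminus S$ meets it in a single point, so
$$\Delta(\ell)=\overline P(\ell)+\overline P(\ell^c)-1\le10\varepsilon+\sum_{B\text{ split by }\ell}\nu_B(\ell\cap B)\le10\varepsilon+6\varepsilon+2\varepsilon^2p\le18\varepsilon.$$

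(b) Apply Proposition 4 with $U$ uniform, and let $A$ be the support of $\hat U$. Then $\mathbb E\hat U'(A)\le N/|\mathcal X|\le1/N$, and (3) gives
$$\mathbb E\overline P(A)\ge(1-2\alpha-1/N)/2.$$
Let $\ell$ be an independent, uniformly random line. For a fixed non-empty set $F$, the variable $|F\cap\ell|$ has mean $t=|F|(q+1)/|\mathcal X|$. Its second moment is $t+|F|(|F|-1)/|\mathcal X|\le t+t^2$. Using $q\ge N$ and the Cauchy–Schwarz inequality,
$$\Pr(A\cap F\ne\emptyset)\le\min\{1,t\}\le\frac{2t}{1+t}\le2\Pr(\ell\cap F\ne\emptyset).$$
Both $A$ and $\ell$ are independent of the belief function. Summing over its focal sets therefore gives $\mathbb E\overline P(\ell)\ge\mathbb E\overline P(A)/2$.

On the other hand, every probability gives the lines an average mass of $(q+1)/|\mathcal X|\le1/N$, so $\mathbb E\underline P(\ell)\le1/N$. It follows that $\mathbb E\,w_{\rm lines}\ge(1-2\alpha)/4-2/N$, which proves the claim for large $N$. □
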